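\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{\large\bf Stability in distribution of smooth hybrid stochastic systems\\
under small delays and sampled feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}\quad
We ask whether a hybrid stochastic system stays stable in distribution when a
small time-varying delay is introduced in the state. The coefficients are
time-independent and smooth with bounded derivatives. The diffusion coefficient
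may depend on the mode or on the delayed state, but not on both. Suppose that the
system without delay is exponentially dissipative in some moment, and is either
ergodic in total variation or exponentially contracting in a Wasserstein-type
metric. We first prove that, for every sufficiently small measurable delay, there
is an exponentially attracting evolution system of measures, with constants
independent of the delay. No ellipticity, bracket or monotonicity condition is
assumed. We then show that these measures converge to the invariant measure at a
H\"older rate as the delay vanishes. As an application, a smooth feedback that
stabilises in one of these two senses still stabilises in distribution when the
state is sampled fast enough. Exponential stability in distribution alone does not
suffice: we construct a system that has this property under a continuous linear
feedback, but has infinitely many periodic evolution systems of measures for every
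sufficiently small sampling interval.

\medskip
{\bf Keywords.} Markovian switching; Delay; Evolution system of measures;
Degenerate noise; Sampled feedback.

\section{Introduction}

Evolution systems of measures \cite{DR} take the place of invariant measures when a
stochastic equation depends on time. Li, Lin and Pu \cite{LLP} studied their
existence for hybrid equations with a time-varying delay, and their limits as the
delay vanishes. The motivation is feedback control from discrete-time observations
of the state \cite{M}. Such a control is designed in two steps. One finds a
feedback that works under continuous observation, and then shows that it still
works when the observations are frequent enough.

For stabilisation to an equilibrium there is a general principle behind the second
step. With globally Lipschitz coefficients, exponential stability in a moment
survives small delays, by Hu, Liu, Deng and Mao \cite{HLDM}. See \cite{SWZLM} for
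recent work on sampled control of more general nonlinear systems. For stabilisation
in distribution, the results of \cite{LLLM,LLP,YHLM} need a monotonicity condition,
which forces two solutions driven by the same noise to approach each other. This
leaves out the systems that are ergodic because their noise spreads, such as
hypoelliptic diffusions with several wells and randomly switched flows
\cite{BH,BLMZ,Ch}.

The comparison argument used near an equilibrium does not settle this case. It
shows that the laws of the delayed system end up near the invariant measure, but
not that they approach one another. Harris' theorem is not available either, since
the laws of the solution segments can be mutually singular. For delay equations
with an invertible diffusion matrix there is a substitute \cite{HMS}. With
degenerate noise, bounds uniform in a small time step have been obtained from the
structure of particular models, as in \cite{DEMS}.

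In this paper we carry out the second step from the ergodic behaviour of the system
without delay alone. Under the conditions $(A_0)$--$(A_2)$ below, we prove that
either ergodicity in total variation or Wasserstein contraction implies exponential
stability in distribution for all small delays (Theorem \ref{Tmain}). We obtain a
rate for the limit of vanishing delay (Theorem \ref{Tlim}) and a converse (Theorem
\ref{Tconv}). We also show that the most direct analogue of \cite{HLDM} is false:
exponential stability in distribution can be destroyed by every sufficiently small
sampling interval (Theorem \ref{Tex}).

The main step is a Doeblin--Fortet inequality that is uniform in the delay. We use
it in the manner of Keller and Liverani \cite{KL}. It is proved by compensating a
change of the initial data with a change of the noise, an idea taken from
\cite{HM,HMS}. The use of finitely many shifts together with a small H\"older
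exponent is close to \cite{LL}, where the Malliavin derivative has dense range.
Here no such property is assumed. We must also move the switching times, as in
\cite{BH,BLMZ}, although the solution is only H\"older continuous in them. For this
we couple iterated integrals, a device used for numerical schemes by Davie
\cite{Da}. The preparatory Section 2 adapts the maximal rank argument of control
theory \cite{Kr,Su}. Contraction transverse to the noise, which appears there, is
familiar for diffusions along foliations \cite{DK}.

We now fix the setting. Let $W$ be a two-sided Wiener process in $\R^m$. Let $r$ be
an irreducible right-continuous Markov chain on a finite set
$S\subset\mathbb N$, independent of $W$. For $0\le\rho\le1$ let
$C_\rho=C([-\rho,0],\R^n)$ with the maximum norm $\|\cdot\|$. We identify
$\R^n=C_0$ with the constant functions. The space $H_\rho=C_\rho\times S$ has the
distance $\|\zeta-\zeta'\|=\|\xi-\xi'\|+|j-j'|$, where $\zeta=(\xi,j)$. Points of
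$H_0$ are written $z=(x,j)$. For $0<\beta\le1$ and probability measures on
$H_\rho$ put
\[
d^*_\beta(\mu,\mu')=\sup\Big\{|\mu(\varphi)-\mu'(\varphi)|:\
\sup|\varphi|+\sup_{\zeta\ne\zeta'}
\frac{|\varphi(\zeta)-\varphi(\zeta')|}{\|\zeta-\zeta'\|^\beta}\le1\Big\}.
\]
This is a complete metric for weak convergence. The metric used in \cite{LLP} is
$d_L^*=d_1^*\le3d_\beta^*$.

Given a Borel function $\rho_0:\R\to[0,\rho]$, write $\hat t=t-\rho_0(t)$ and
consider
\begin{equation}\label{eq}
du(t)=f(r(t),u(t),u(\hat t\,))\,dt+g(r(t),u(t),u(\hat t\,))\,dW(t),\qquad
(u_s,r(s))=(\xi,j),
\end{equation}
where $u_t=u(t+\cdot)\in C_\rho$. The system without delay is
\begin{equation}\label{eq0}
dX(t)=b(r(t),X(t))\,dt+\sigma(r(t),X(t))\,dW(t),\qquad (X(0),r(0))=z,
\end{equation}
with $b(j,x)=f(j,x,x)$ and $\sigma(j,x)=g(j,x,x)$. We use the following
assumptions.

\smallskip
$(A_0)$ The functions $f(j,x,y)$ and $g(j,x,y)$ are smooth in $(x,y)$, and each of
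their derivatives of positive order is bounded.

$(A_1)$ Either $g$ does not depend on $j$, or $g$ does not depend on $y$.

$(A_2)$ There are $p,\lambda,C>0$ such that
$\E_z|X(t)|^p\le Ce^{-\lambda t}|x|^p+C$ for all $z$ and $t\ge0$.

\smallskip\noindent
By Jensen's inequality we may and do take $p\le1$. Condition $(A_1)$ always holds
when the control acts in the drift. Under $(A_0)$, the pair $(u_t,r(t))$ is a
Markov process with Feller transition operators $P_{s,t}$; see \cite{MY}. Let $Q_t$
be the semigroup of \eqref{eq0}. A star denotes the action on measures. An
\emph{evolution system of measures} is a family $(\mu_t)_{t\in\R}$ of probability
measures with $P_{s,t}^*\mu_s=\mu_t$ for $s\le t$. We shall assume one of the
following two properties of \eqref{eq0}.

\smallskip
$(TV)$ For all $z,z'$ we have $\|Q_t^*\delta_z-Q_t^*\delta_{z'}\|_{TV}\to0$ as
$t\to\infty$.

$(W)$ There are $\beta\in(0,1]$ and $\lambda>0$, and for each $R$ a constant $C_R$,
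such that
\[
d_\beta^*(Q_t^*\delta_z,Q_t^*\delta_{z'})\le C_Re^{-\lambda t}\|z-z'\|^\beta,
\qquad |x|,|x'|\le R,\quad t\ge0 .
\]

The positive constants $C$ and $\lambda$ may change from line to line. Section 2
draws from $(TV)$ or $(W)$ an estimate for the linearisation of \eqref{eq0}.
Section 3 proves the existence and stability of evolution systems of measures, and
Section 4 treats their limit. Section 5 contains the application to control and the
counterexample.

\section{The system without delay}

In this section we assume $(A_0)$, $(A_2)$, and $(TV)$ or $(W)$. The
Krylov--Bogolyubov method gives an invariant measure $\pi$ of \eqref{eq0} with
$\int|x|^p\,d\pi<\infty$. Either property then implies
\begin{equation}\label{weak}
Q_t^*\delta_z\to\pi\quad\text{weakly, for every }z\in H_0 .
\end{equation}

Let $\sigma_l$ be the columns of $\sigma$, and put
$b^\circ=b-\frac12\sum_l(D\sigma_l)\sigma_l$. A \emph{control} on $[0,T]$ is a pair
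$c=(q,w)$. Here $q$ is a right-continuous step function in $S$ that makes only
jumps of positive rate, and $w$ is a continuous piecewise linear path in $\R^m$.
Let $\Phi_t^c$ be the flow of
\[
\dot x=b^\circ(q(t),x)+\sigma(q(t),x)\dot w(t),
\]
and let $\Phi_t$ be the stochastic flow of \eqref{eq0}. Both consist of smooth
diffeomorphisms. We use the Wong--Zakai theorem for flows and the support theorem
(\cite[Chapters V, VI]{IW}, \cite[Section 5.7]{Ku}). Applied between successive
jumps, after cutting off the coefficients, they give the following statements,
conditionally on the path of $r$.

\smallskip
(F1) Let $W^\nu$ be the dyadic polygonal approximations of $W$. The flows
$\Phi^{(r,W^\nu)}$, their space derivatives and their inverses converge in
probability to those of $\Phi$, locally uniformly in $(t,x)$.

(F2) For all $w$ and $x$, the path
$(\Phi_t^{(r,w)}(x),D\Phi_t^{(r,w)}(x))_{t\le T}$ lies in the support of the law of
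$(\Phi_t(x),D\Phi_t(x))_{t\le T}$ for the uniform topology.

\smallskip
Consider a controlled or a random trajectory $(x(t),q(t))$, and let $J_t$ be the
derivative of the flow along it. Let $\mathcal R_T\subset\R^n$ be the span of the
vectors
\begin{equation}\label{gen}
J_TJ_t^{-1}\sigma_l(q(t),x(t)),\qquad
J_TJ_\tau^{-1}\big[b^\circ(q(\tau-),x(\tau))-b^\circ(q(\tau),x(\tau))\big],
\end{equation}
where $0\le t<T$, $l\le m$, and $\tau$ runs over the jump times in $(0,T)$. Put
\[
\gamma_T=\sup_{|v|=1}\dist(J_Tv,\mathcal R_T)\le\|J_T\| .
\]
The dimension of $\mathcal R_T$ is lower semicontinuous in $(x(\cdot),J)$ and in
the jump times, and $\gamma_T$ is upper semicontinuous. Let primes refer to the
trajectory restarted at time $s$. Then
\begin{equation}\label{sub}
\mathcal R_{s+t}\supset J'_t\mathcal R_s+\mathcal R'_t,
\qquad\text{and hence}\qquad\gamma_{s+t}\le\gamma_s\gamma_t' .
\end{equation}

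Fix $z_0\in\operatorname{supp}\pi$. Let $k$ be the largest value of
$\dim\mathcal R_T$ over all $T$ and all controlled trajectories from $z_0$. Let
$M\subset\R^n$ be a nonempty embedded $k$-dimensional manifold. Call $(M,j)$
\emph{good} if for every $x\in M$ some control steers $z_0$ to $(x,j)$ with
$\mathcal R_T=T_xM$. We then also call the points $(x,j)$ good.

\begin{lem}\label{Lgood}
Good pairs exist, and every good pair $(M,j)$ has the following properties.

(i) The pair $(\Phi_t^c(M),q(t))$ is good for every control with $q(0)=j$.

(ii) All the fields $\sigma_l(i,\cdot)$ and $b^\circ(i,\cdot)-b^\circ(i',\cdot)$,
$i,i'\in S$, are tangent to $M$.

(iii) Let $x\in M$, $r(0)=j$ and $T>0$. Then $\mathcal R_T\subset J_TT_xM$ almost
surely. Moreover, there are a compact neighbourhood $K$ of $x$ in $M$ and nonrandom
compact sets $F_1,F_2,\dots$, each contained in an embedded $k$-dimensional
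manifold, such that almost surely $\Phi_T(K)\subset F_i$ for some $i$.
\end{lem}

\begin{proof}
Take a control with $\dim\mathcal R_T=k$. By semicontinuity we may suppose that its
jump times differ from $T$ and from the corners of $w$. The derivative of the
endpoint in the direction $\int_0^\cdot e\,dt$, with $e$ a step function, is
$\int_0^TJ_TJ_t^{-1}\sigma e\,dt$. These derivatives fill the span of the first
family in \eqref{gen}, even if $e$ is required to be continuous at the jump times.
Modulo that span, the derivatives in the jump times are the second family. Hence
some smooth $k$-parameter family of controls has an endpoint map that is an
embedding. The tangent spaces of its image lie in the corresponding spaces
$\mathcal R_T$, and equal them since $k$ is maximal. This gives a good pair.

Continue a control that ends at $(x,j)$, $x\in M$, with $\mathcal R=T_xM$. By
\eqref{sub} and maximality, the space of the concatenated control equals
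$J_t'T_xM$ and contains $\mathcal R_t'$. This proves (i) and, by (F1), the first
claim of (iii). For (ii), continue with $w=0$ and a path $q$ that visits all modes
in time $\varepsilon$, and let $\varepsilon\to0$.

Choose a closed ball $B$ centred at $x$ such that $M\cap B$ is compact, and let $K$
be the part of $M$ in a smaller concentric closed ball. For two controls $c,c'$
with initial mode $j$, the curve $(\Phi_t^c)^{-1}\Phi_t^{c'}(y)$ solves an ordinary
differential equation. Its vector field is the pullback by $\Phi_t^c$ of a linear
combination of the fields in (ii). By (i) and (ii) it is tangent to $M$. Therefore
\begin{equation}\label{stay}
(\Phi_t^c)^{-1}\Phi_t^{c'}(K)\subset B\ \text{ for all }t\le T
\quad\Longrightarrow\quad \Phi_T^{c'}(K)\subset\Phi_T^c(M\cap B).
\end{equation}
Given $r$, pass to a subsequence along which (F1) holds almost surely. Then
$(\Phi_t^c)^{-1}\Phi_t(K)$ lies in the interior of $B$ for all $t\le T$ when
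$c=(r,W^{\nu_0})$ and $\nu_0$ is large. This remains true for a nearby control $c$
with rational jump times and slopes. Apply \eqref{stay} with this $c$ and
$c'=(r,W^\nu)$, and let $\nu\to\infty$. We get
$\Phi_T(K)\subset\Phi_T^c(M\cap B)$, and only countably many $c$ occur.
\end{proof}

\begin{lem}\label{Lneg}
There is an integer $T_0\ge1$ with $\E_\pi\log\gamma_{T_0}\in[-\infty,0)$.
\end{lem}

\begin{proof}
The jump times of $r$ have a positive density. So (F2) and semicontinuity give
$P_{z_0}(\dim\mathcal R_T\ge k)>0$ for some $T$. By Fatou's lemma this also holds
near $z_0$, and hence under $P_\pi$. By \eqref{sub}, the event that
$\dim\mathcal R_T<k$ for all $T$ is contained in its time shifts. The stationary
solution, together with the increments of $W$, is ergodic by \eqref{weak}. This
event is therefore null, and
\begin{equation}\label{rank}
P_\pi(\dim\mathcal R_T\ge k)\to1\quad\text{as }T\to\infty .
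\end{equation}

Suppose $(TV)$ holds. If $k<n$, Lemma \ref{Lgood}(iii) shows that the law of $X(t)$
from a good point is singular for every $t$. From an absolutely continuous initial
law it is absolutely continuous, because $\Phi_t$ is a diffeomorphism. This
contradicts $(TV)$. So $k=n$, and $\gamma_T=0$ with positive probability for large
$T$. Since $\log^+\|J_T\|$ is integrable, the claim follows.

Suppose $(W)$ holds. Let $(M,j)$ be good and $x_0\in M$ with $|x_0|<R$. Take
$K\subset\{|x|<R\}$ and $F_i$ from Lemma \ref{Lgood}(iii) for the point $x_0$. For
integers $I,B\ge1$, a unit vector $v$ and $x\in K$, put $F=F_1\cup\dots\cup F_I$
and
\[
\varphi_\Delta(y)=\min\{\dist(y,F),B\Delta\}^\beta,\qquad
Z_\Delta=\Delta^{-\beta}\big[\varphi_\Delta(\Phi_T(x+\Delta v))
-\varphi_\Delta(\Phi_T(x))\big].
\]
Then $|Z_\Delta|\le B^\beta$, and $(W)$ gives $\E Z_\Delta\le2C_Re^{-\lambda T}$
for small $\Delta>0$. If $\Phi_T(x)\notin F$, then $Z_\Delta=0$ for small $\Delta$.

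The differential of a smooth function vanishes at almost every point of its zero
set. Apply this to the local equations of the manifold containing $F_i$, composed
with $\Phi_T|_M$. It follows that for almost every $x\in K$ with
$\Phi_T(x)\in F_i$, the tangent space of that manifold at $\Phi_T(x)$ is
$J_TT_xM$. By Fubini's theorem, for almost every $x\in K$ we have almost surely
\[
\liminf_{\Delta\to0}Z_\Delta\ge
1_F(\Phi_T(x))\min\{\dist(J_Tv,J_TT_xM),B\}^\beta .
\]
Use Fatou's lemma and let $I,B\to\infty$. This gives
$\E\dist(J_Tv,J_TT_xM)^\beta\le2C_Re^{-\lambda T}$ for almost every $x\in K$, and
then for $x=x_0$ by Fatou's lemma again. If $\dim\mathcal R_T\ge k$, then
$\mathcal R_T=J_TT_xM$. Summing over an orthonormal basis, we get
\begin{equation}\label{dec}
\E_z[\gamma_T^\beta;\ \dim\mathcal R_T\ge k]\le2nC_Re^{-\lambda T}
\end{equation}
for all good $z$ with $|x|<R$.

Let good points $z_\nu$ converge to $z$. Almost surely
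$\dim\mathcal R_T(z_\nu)\le k$. On the event $\dim\mathcal R_T(z)\ge k$ it follows
that $\mathcal R_T(z_\nu)\to\mathcal R_T(z)$. Hence \eqref{dec} extends to the
closure of the set of good points. This closure is invariant by Lemma
\ref{Lgood}(i) and (F1), so it contains $\operatorname{supp}\pi$ by \eqref{weak}.
Now \eqref{rank} and \eqref{dec} give
$P_\pi(\gamma_T^\beta\le e^{-\lambda T/2})\to1$. By \eqref{sub} and Kingman's
theorem, $T^{-1}\log\gamma_T$ converges almost surely along the integers, and the
limit has mean $\inf_TT^{-1}\E_\pi\log\gamma_T$. The limit is at most
$-\lambda/(2\beta)$.
\end{proof}

\begin{lem}\label{Lw}
There is an integer $T\ge1$ with $\E_z|X(T)|^p\le|x|^p/32+C$ and the following
property. For every small enough $\alpha>0$ there are $\eta\in(0,1]$ and
$\theta\in(\frac12,1)$ such that $U(x)=1+\eta|x|^{p/2}$ satisfies
\[
\E_z\big[U(X(T))\gamma_T^\alpha\big]\le\theta U(x),\qquad z\in H_0 .
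\]
\end{lem}

\begin{proof}
Put $V=|x|^{p/2}$. By $(A_2)$ there is $C_0>0$ such that $Q_tV\le V/4+C_0$ for all
large $t$. The moments of $\|J_{T_0}\|$ are bounded uniformly in $z$. So the
function $z\mapsto\E_z\max(\log\gamma_{T_0},-B)$ is bounded and upper
semicontinuous, and for large $B$ its $\pi$-integral is negative. It thus lies
below a bounded continuous $\psi$ with $\pi(\psi)=-2c<0$. For all large $N$,
\begin{equation}\label{ces}
\frac1N\sum_{i<N}Q_{iT_0}\psi\le-c+\frac{c}{8C_0}V\quad\text{on }H_0 .
\end{equation}
Indeed, this is trivial outside a fixed compact set. For points $z_N$ in that set,
the measures $N^{-1}\sum_{i<N}Q_{iT_0}^*\delta_{z_N}$ are tight. Their limit points
are $Q_{T_0}$-invariant, and so equal $\pi$ by \eqref{weak}.

Fix a large $N$ and put $T=NT_0$. Let $\Lambda$ be the sum of
$\max(\log\gamma_{T_0},-B)$ over the $N$ successive time intervals of length $T_0$.
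Then $\gamma_T\le e^\Lambda$, and the moments of $e^{|\Lambda|}$ are bounded
uniformly in $z$. Put $\eta=\alpha Nc/(2C_0)$. By \eqref{ces},
$\alpha\E_z\Lambda\le-2\eta C_0+\eta V/4$. For $\alpha\le1$ we have
$e^{\alpha\Lambda}\le1+\alpha\Lambda+\alpha^2e^{|\Lambda|}$ and
$e^{\alpha\Lambda}\le1+\alpha e^{|\Lambda|}$. Hence
\[
\E_z[U(X(T))\gamma_T^\alpha]\le1+\alpha\E_z\Lambda+\eta Q_TV+C\alpha^2(1+V)
\le1-\eta C_0+\tfrac12\eta V+C\alpha^2(1+V).
\]
Since $\eta$ is proportional to $\alpha$, the right side is at most
$1-\frac12\eta C_0+\frac34\eta V$ for small $\alpha$.
\end{proof}

\section{Existence and stability}

In this section we assume $(A_0)$--$(A_2)$, and $(TV)$ or $(W)$. The value $\rho=0$
is allowed. All constants are uniform in $\rho_0$, so by translation we may take
the initial time to be $0$.

\begin{lem}\label{Lbasic}
Let $u,u',X$ start from $(\xi,j)$, $(\xi',j)$, $(\xi(0),j)$ and be driven by the
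same noise. For $T\ge1$ and $q\ge2$,
\begin{gather*}
\E\sup_{t\le T}|u(t)|^q\le C(1+\|\xi\|)^q,\qquad
\E\sup_{t\le T}|u'(t)-u(t)|^q\le C\|\xi'-\xi\|^q,\\
\E\sup_{0\le t\le T}|u(t)-X(t)|^2+\E\|u_T-X(T)\|^2\le C\rho(1+\|\xi\|)^2 .
\end{gather*}
Only $(A_0)$ is needed here.
\end{lem}

\begin{proof}
The first two bounds follow from the Burkholder--Davis--Gundy and Gronwall
inequalities. The first gives $\E\|u_t-u(t)\|^2\le C\rho(1+\|\xi\|)^2$ for
$\rho\le t\le T$. Hence
$\E\int_0^T|u(\hat t\,)-u(t)|^2dt\le C\rho(1+\|\xi\|)^2$, and Gronwall's inequality
gives the rest.
\end{proof}

From now on $T$ is the time of Lemma \ref{Lw}. For small $\rho$, Lemma
\ref{Lbasic} yields
\begin{equation}\label{mom1}
\E\|u_T\|^p\le\|\xi\|^p/16+C .
\end{equation}
Iterating by the Markov property, we obtain
\begin{equation}\label{mom}
\E\|u_t\|^p\le Ce^{-\lambda(t-s)}\|\xi\|^p+C,\qquad t\ge s .
\end{equation}
Fix $\alpha\le\min(p/2,1/20)$ so small that Lemma \ref{Lw} applies and that
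$(\E\|u_T'-u_T\|^2)^{\alpha/2}\le2\|\xi'-\xi\|^\alpha$ in Lemma \ref{Lbasic}. Put
$U(\xi)=1+\eta\|\xi\|^{p/2}$. For $\varphi:H_\rho\to\R$ define
\[
\|\varphi\|_U=\sup\frac{|\varphi(\xi,j)|}{U(\xi)},\qquad
[\varphi]=\sup_{j,\ 0<\|\xi'-\xi\|\le1}
\frac{|\varphi(\xi',j)-\varphi(\xi,j)|}{U(\xi)\|\xi'-\xi\|^\alpha},\qquad
\nm\varphi=\|\varphi\|_U+[\varphi].
\]
Since $U(\xi')\le U(\xi)+\|\xi'-\xi\|^{p/2}$, we have for all $\xi,\xi'$
\begin{equation}\label{inc}
|\varphi(\xi',j)-\varphi(\xi,j)|\le
U(\xi)\big([\varphi]\,\|\xi'-\xi\|^\alpha+3\|\varphi\|_U\|\xi'-\xi\|\big).
\end{equation}

We next construct a coupling. Consider a sequence of data $(\rho,\rho_0,\xi,\xi')$,
whose index we suppress, such that $\|\xi\|$ is bounded and
\begin{equation}\label{seq}
\rho\to0,\qquad 0<\Delta:=\|\xi'-\xi\|\to0,\qquad\xi(0)\to x,\qquad
\frac{\xi'(0)-\xi(0)}\Delta\to v .
\end{equation}
No relation between $\rho$ and $\Delta$ is assumed. Let $u$ start from $(\xi,j)$,
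and let $X$ start from $(x,j)$.

A \emph{box} is an event $A=A^r\cap A^W$ of the following form. The event $A^r$
prescribes the successive modes $j=j_0,\dots,j_L$ on $[0,T]$, and confines the jump
times $\tau_1<\dots<\tau_L$ to given intervals with disjoint closures in $(0,T)$.
The event $A^W$ confines the values of $W$ at finitely many given times to a
rectangle. A \emph{shift} consists of a nonrandom step function $e:[0,T]\to\R^m$
and numbers $a_1,\dots,a_L$. On $A^r$ put
\[
Y(t)=J_tv+\int_0^tJ_tJ_s^{-1}\sigma(r(s),X(s))e(s)\,ds
+\sum_{\tau_i\le t}a_iJ_tJ_{\tau_i}^{-1}
\big[b^\circ(j_{i-1},X(\tau_i))-b^\circ(j_i,X(\tau_i))\big].
\]
As the shift varies, $Y(T)$ ranges over $J_Tv+\mathcal R_T$. Between jumps,
\begin{equation}\label{lin}
dY=(Db\,Y+\sigma e)\,dt+\sum_lD\sigma_l\,Y\,dW_l .
\end{equation}

\begin{lem}\label{Lcoup}
Fix a box $A$ and a shift, and assume \eqref{seq}. Let $u^{\xi'}$ be the solution
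from $(\xi',j)$ driven by $(r,W)$. On an extension of the probability space there
are events $G\subset A$ and processes $u'$ such that, for small $\Delta$ and all
$\varphi$,
\begin{gather}
\big|\E[1_A\varphi(u_T^{\xi'},r(T))]-\E[1_G\varphi(u_T',r(T))]\big|
+\E\big[1_{A\setminus G}|\varphi(u_T,r(T))|\big]
\le C\Delta^{1/20}\|\varphi\|_U,\label{c1}\\
\E\big[1_G\|\Delta^{-1}(u_T'-u_T)-Y(T)\|^2\big]\to0 .\label{c2}
\end{gather}
For the zero shift this holds for any event $A$, with $G=A$ and $u'=u^{\xi'}$.
\end{lem}

\begin{proof}
\emph{Step 1: construction.} We work on $A^r$. Put
\[
\ell=\Delta^{4/5},\qquad\tau_i^\pm=\tau_i\pm\ell,\qquad\tau_i'=\tau_i+a_i\Delta .
\]
For small $\Delta$ the \emph{windows} $(\tau_i^-,\tau_i^+)$ are disjoint, contain
$\tau_i'$, and stay away from $0$ and $T$. Let $r'$ have the modes of $r$ and the
jump times $\tau_i'$. We define a process $\widetilde W$ that is a Wiener process
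given $r$.

\emph{Case 1: $g$ does not depend on $j$.} Take $\widetilde W=W$, and declare all
windows matched.

\emph{Case 2: $g$ does not depend on $y$.} By the \emph{signature} of $W$ on an
interval we mean its increments $\mathsf S_l$ and its double Stratonovich integrals
$\mathsf S_{l'l}$. It is determined by the increments and the L\'evy areas. On the
unit interval these have a joint density in the Schwartz class, namely the heat
kernel of the free nilpotent group of step two \cite[Chapter 1.G]{FS}. By scaling,
the laws of the signatures on intervals of lengths $\ell$ and $\ell\pm a_i\Delta$
are within $C\Delta/\ell=C\Delta^{1/5}$ in total variation.

Couple the increments of $\widetilde W$ on $[\tau_i^-,\tau_i']$ with those of $W$
on $[\tau_i^-,\tau_i]$ so that the two signatures agree with probability at least
$1-C\Delta^{1/5}$. Do the same for $[\tau_i',\tau_i^+]$ and $[\tau_i,\tau_i^+]$.
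These couplings are made independently of each other and of the remaining noise.
Call a window \emph{matched} if the signatures agree on both halves. Outside the
windows, give $\widetilde W$ the increments of $W$.

In both cases put $W'=\widetilde W+\Delta\int_0^\cdot e\,dt$, and let $u'$ be the
solution from $\xi'$ driven by $(r',W')$. Let $\mathcal E$ be the set of
$t\in[0,T]$ such that $\hat t$ lies in a window. The jump times have a bounded
density, so Fubini's theorem gives $\E[1_{A^r}|\mathcal E|]\le C\ell$. Define
\[
G_0=A^r\cap\{|\mathcal E|\le\Delta^{7/10}\},\qquad
G_i=G_0\cap\{\text{the first $i$ windows are matched}\},\qquad G=G_L\cap A .
\]
Then $P(A^r\setminus G_L)\le C\Delta^{1/10}$.

\emph{Step 2: proof of \eqref{c1}.} On $G_L$ we have $\widetilde W=W$ outside the
windows. With probability $1-O(\ell)$, none of the times defining $A^W$ lies in a
window. So $G$ differs by probability $O(\Delta^{1/10})$ from the event $A'$ that
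$A^r$ holds and $W'$ satisfies the conditions of $A^W$. The density of the jump
times is smooth. By this and the Cameron--Martin formula, the law of $(r',W')$ on
$A'$ is within $C\Delta$ in total variation of the law of $(r,W)$ on $A$. Thus the
law of $(r',W')$ on $G$ is within $C\Delta^{1/10}$ of the latter. The variables
$U(u_T)$, $U(u_T')$ and $U(u_T^{\xi'})$ are bounded in $L^2$. The Cauchy--Schwarz
inequality now gives \eqref{c1}.

\emph{Step 3: a rough bound.} Regard $r$ as known at time $0$, and put
$\mathsf D=(u'-u)/\Delta$. Outside the windows, $r'=r$, and the common increments
of $W$ and $\widetilde W$ are independent of the joint past. The integrals over a
window are $O(\ell^{1/2})$ in every $L^q$, for each solution separately. By
Gronwall's inequality,
\begin{equation}\label{rough}
\sup_{-\rho\le t\le T}|u'(t)-u(t)|=O(\ell^{1/2})\quad\text{in every }L^q .
\end{equation}
In Case 1 the change of mode affects only the drift, during a time $O(\Delta)$. So
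in that case $\sup|\mathsf D|$ is bounded in every $L^q$.

We prove by induction on $i$ that $\mathsf D-Y\to0$ in $L^2(G_i)$, uniformly on the
part of $[0,\tau_{i+1}^-]$ outside the windows. Here $\tau_0^+=0$ and
$\tau_{L+1}^-=T$, and we start from $\mathsf D(0)\to v$. Since $Y$ is continuous
near $T$, the case $i=L$ gives \eqref{c2}.

\emph{Step 4: between two windows.} Write $dW_0=dt$ and $\sigma_0=b$. On
$[\tau_i^+,\tau_{i+1}^-]$,
\[
d\mathsf D=\sum_{l=0}^m\big(B_l\mathsf D(t)+B_l'\mathsf D(\hat t\,)\big)\,dW_l
+g(r,u'(t),u'(\hat t\,))e\,dt .
\]
The matrices $B_l$ and $B_l'$ are averages of first derivatives of $f$ and $g$, and
are bounded and adapted. By Lemma \ref{Lbasic} and \eqref{rough}, we have
$B_l+B_l'-D\sigma_l(r,X)\to0$ in measure and $g-\sigma(r,X)\to0$ in
$L^2(dt\otimes dP)$. Subtract \eqref{lin}. It remains to control the terms
$B_l'(\mathsf D(\hat t\,)-Y(t))$.

If $\hat t\ge0$ and $t\notin\mathcal E$, write this difference as
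$(\mathsf D-Y)(\hat t\,)+Y(\hat t\,)-Y(t)$. The part $Y(\hat t\,)-Y(t)$ tends to
zero in $L^2(dt\otimes dP)$, by dominated convergence. If $\hat t<0$, then
$t\le\rho$ and $|\mathsf D(\hat t\,)|\le1$, so these times contribute $o(1)$. On
$\mathcal E$, the term $Y(t)$ contributes $o(1)$, and in Case 1 so does
$\mathsf D(\hat t\,)$. In Case 2 we have $B_l'=0$ for $l\ge1$, and by \eqref{rough}
the contribution of $\mathsf D(\hat t\,)$ is at most
\[
C|\mathcal E|\sup|\mathsf D|=O(\Delta^{7/10}\ell^{1/2}\Delta^{-1})=O(\Delta^{1/10}).
\]
The Burkholder--Davis--Gundy and Gronwall inequalities now carry the convergence
from $\tau_i^+$ to $\tau_{i+1}^-$. For the zero shift no windows are needed, and
this step proves the last claim of the lemma.

\emph{Step 5: across a window.} It remains to show that, in $L^2(G_i)$,
\begin{equation}\label{jump}
\mathsf D(\tau_i^+)-\mathsf D(\tau_i^-)
=a_i\big[b^\circ(j_{i-1},X(\tau_i))-b^\circ(j_i,X(\tau_i))\big]+o(1),
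\end{equation}
since $Y$ satisfies the same relation. For $t$ between $\tau_i$ and $\tau_i'$ and
any mode $\iota$, we have $f(\iota,u(t),u(\hat t\,))=b(\iota,X(\tau_i))+o(1)$. In
Case 1 this gives \eqref{jump}, because $\mathsf D$ is bounded in $L^2$ and
$b-b^\circ$ does not depend on the mode.

In Case 2, let $[t_0,t_1]$ be one half of the window for $u$, with mode $\iota$.
The It\^o--Taylor formula gives, in $L^2$,
\begin{align*}
u(t_1)-u(t_0)={}&\int_{t_0}^{t_1}f(\iota,u(t),u(\hat t\,))\,dt
-(t_1-t_0)(b-b^\circ)\\
&+\sum_l\sigma_l\mathsf S_l+\sum_{l,l'}(D\sigma_l)\sigma_{l'}\mathsf S_{l'l}
+O(\ell^{3/2}),
\end{align*}
with the coefficients outside the integral evaluated at $(\iota,u(t_0))$. The same
formula holds for $u'$ on its corresponding half $[t_0',t_1']$, with the signature
of $\widetilde W$. We subtract the two formulas on the event that the signatures
agree.

On the event that all earlier halves are matched, $u'(t_0')-u(t_0)$ is $O(\Delta)$
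in $L^2$ and is independent of $\mathsf S$. So the terms in $\mathsf S_l$ differ by
$O(\Delta\ell^{1/2})$. By \eqref{rough}, the terms in $\mathsf S_{l'l}$ differ by
$O(\ell^{3/2})$. So do the first two terms, apart from the effect of the different
lengths of the intervals. Since $\ell^{3/2}=\Delta^{6/5}$, we obtain
\[
u'(t_1')-u(t_1)=u'(t_0')-u(t_0)\pm a_i\Delta\,b^\circ(\iota,X(\tau_i))+o(\Delta),
\]
with the plus sign on the first half and the minus sign on the second. The formula
for the first half supplies the bound $O(\Delta)$ needed for the second. Adding the
two gives \eqref{jump}.
\end{proof}

\begin{lem}\label{LDF}
Put $\theta_1=(1+\theta)/2$. There is $K$ such that, for all small $\rho$ and all
$\rho_0$, $s$ and $\varphi$ with $\nm\varphi<\infty$,
\[
[P_{s,s+T}\varphi]\le\theta_1[\varphi]+K\|\varphi\|_U .
\]
\end{lem}

\begin{proof}
Otherwise there is a sequence of data and of functions $\varphi$, with $\rho\to0$,
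$K\to\infty$, $j$ fixed and $0<\Delta=\|\xi'-\xi\|\le1$, such that
\begin{equation}\label{contra}
I:=|P_{0,T}\varphi(\xi',j)-P_{0,T}\varphi(\xi,j)|
>(\theta_1[\varphi]+K\|\varphi\|_U)\,U(\xi)\Delta^\alpha .
\end{equation}
Since $I\le C\|\varphi\|_UU(\xi)$, we have $\Delta\to0$. Drive both solutions by the
same noise. Then \eqref{inc}, \eqref{mom1} and the Cauchy--Schwarz inequality give
\[
I\le(U(\xi)/4+C)(2[\varphi]+C\|\varphi\|_U)\Delta^\alpha .
\]
As $\theta_1>1/2$, the norms $\|\xi\|$ must be bounded. Along a subsequence,
\eqref{seq} holds with $|v|\le1$.

Fix $0<\varepsilon<(\theta_1-\theta)/2$. The infimum of $|Y(T)|$ over the countably
many shifts with rational data is $\dist(J_Tv,\mathcal R_T)\le\gamma_T$. By Lemma
\ref{Lw} and dominated convergence, there are finitely many shifts, including the
zero shift, such that the minimum of $U(X(T))|Y(T)|^\alpha$ over them has mean at
most $\theta U(x)+\varepsilon$. Every event determined by $(r,W)$ on $[0,T]$ can be
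approximated in probability by a finite disjoint union of boxes. Apply this to the
events on which each shift attains the minimum. We obtain disjoint boxes
$A_1,\dots,A_N$, each with a shift, such that
\[
\sum_{\nu=0}^N\E\big[1_{A_\nu}U(X(T))|Y_\nu(T)|^\alpha\big]
\le\theta U(x)+2\varepsilon .
\]
Here $A_0$ is the complement of their union and carries the zero shift. These
objects do not vary along the sequence. Apply Lemma \ref{Lcoup} to each $A_\nu$,
and use \eqref{inc} on the corresponding event $G$. Since $U(u_T)\to U(X(T))$ in
$L^2$,
\[
I\le\big(\theta U(x)+2\varepsilon+o(1)\big)[\varphi]\Delta^\alpha
+C\Delta^{1/20}\|\varphi\|_U .
\]
This contradicts \eqref{contra}, because $U(\xi)\ge U(\xi(0))\to U(x)\ge1$,
$\alpha\le1/20$ and $K\to\infty$.
\end{proof}

\begin{lem}\label{Lgap}
Put $\|\varphi\|_*=\inf_{c\in\R}\nm{\varphi-c}$. There are $\rho^*,\lambda,C>0$
such that, for all $\rho\le\rho^*$, all $\rho_0$ and all $t\ge s$,
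\[
\|P_{s,t}\varphi\|_*\le Ce^{-\lambda(t-s)}\|\varphi\|_* .
\]
\end{lem}

\begin{proof}
By \eqref{mom}, $\|P_{s,t}\varphi\|_U\le C\|\varphi\|_U$ for all $t\ge s$.
Iterating Lemma \ref{LDF}, we find $K_1$, independent of $N$ and of the small
delay, such that
\begin{equation}\label{iter}
\nm{P_{s,s+NT}\varphi}\le\theta_1^N[\varphi]+K_1\|\varphi\|_U .
\end{equation}
Put $\varepsilon=1/(4K_1)$. We claim that for some $N_1$ and all small $\rho$,
\begin{equation}\label{small}
\|P_{s,s+N_1T}\varphi-\pi(\varphi)\|_U\le\varepsilon
\quad\text{whenever }\nm\varphi\le1 .
\end{equation}
By \eqref{mom}, there is $R$ such that the required bound holds on
$\{\|\xi\|\ge R\}$ for all large $N_1$.

The restrictions of the functions $\varphi$ to $H_0$ are locally equicontinuous and
bounded by $U$. By $(A_2)$, $U$ is uniformly integrable under the laws
$Q_t^*\delta_z$. So \eqref{weak} gives $Q_{NT}\varphi(z)-\pi(\varphi)\to0$ for each
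$z$, uniformly in $\varphi$. By \eqref{iter} with $\rho=0$, the functions
$Q_{NT}\varphi$ are locally equicontinuous. The convergence is therefore also
uniform on $\{|x|\le R\}$. Fix a large $N_1$ for which the error there is below
$\varepsilon/2$. For $\|\xi\|\le R$, Lemma \ref{Lbasic} and \eqref{inc} give
\[
|P_{s,s+N_1T}\varphi(\xi,j)-Q_{N_1T}\varphi(\xi(0),j)|\le C\rho^{\alpha/2}.
\]
This proves \eqref{small}.

Apply \eqref{iter} with $N=N_2$ to the function in \eqref{small}. For
$\nm\varphi\le1$ and large $N_2$ we get
\[
\nm{P_{s,s+(N_1+N_2)T}\varphi-\pi(\varphi)}\le\theta_1^{N_2}(1+K_1)+\tfrac14
\le\tfrac12 .
\]
On time intervals of bounded length, $P_{s,t}$ is uniformly bounded for
$\nm\cdot$, by \eqref{inc} and Lemma \ref{Lbasic}. It preserves constants, so the
lemma follows by iteration.
\end{proof}

\begin{thm}\label{Tmain}
Suppose $(A_0)$--$(A_2)$ hold, together with $(TV)$ or $(W)$. There are
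$\rho^*,\alpha,\lambda,C>0$ such that the following holds for every $\rho\le\rho^*$
and every Borel function $\rho_0:\R\to[0,\rho]$.

(i) The bound \eqref{mom} holds, and for all $\zeta,\zeta'\in H_\rho$ and $t\ge s$,
\begin{equation}\label{contr}
d_\alpha^*(P_{s,t}^*\delta_\zeta,P_{s,t}^*\delta_{\zeta'})\le
Ce^{-\lambda(t-s)}(1+\|\xi\|+\|\xi'\|)^{p/2}\min\{1,\|\zeta-\zeta'\|^\alpha\}.
\end{equation}

(ii) Equation \eqref{eq} has an evolution system of measures $(\mu_t)$ with
$\sup_t\int\|\xi\|^pd\mu_t\le C$ and
\[
d_\alpha^*(P_{s,t}^*\delta_\zeta,\mu_t)\le Ce^{-\lambda(t-s)}(1+\|\xi\|)^{p/2},
\qquad t\ge s .
\]

(iii) It is the only evolution system under which $\|\xi\|$ is bounded in
probability along some sequence of times tending to $-\infty$. If $\rho_0$ is
$\varpi$-periodic, then so is $(\mu_t)$, and there is no other periodic evolution
system.
\end{thm}

\begin{proof}
The test functions defining $d_\alpha^*$ satisfy $\nm\varphi\le1$. So (i) follows
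from Lemma \ref{Lgap}: use the seminorm $[\,\cdot\,]$ when $\|\zeta-\zeta'\|<1$,
and the norm $\|\cdot\|_U$ otherwise.

Fix $\zeta_0$ and let $s'<s\le t$. Integrate \eqref{contr} against
$P_{s',s}^*\delta_{\zeta_0}$ and use \eqref{mom}. This gives
$d_\alpha^*(P_{s',t}^*\delta_{\zeta_0},P_{s,t}^*\delta_{\zeta_0})\le
Ce^{-\lambda(t-s)}$. Hence $\mu_t=\lim_{s\to-\infty}P_{s,t}^*\delta_{\zeta_0}$
exists. It is an evolution system by the Feller property, and it inherits the
moment bound. Integrating \eqref{contr} against $\mu_s$ proves (ii).

If $(\mu_t')$ is bounded in probability along $s_i\to-\infty$, then \eqref{contr}
shows that $d_\alpha^*(P_{s_i,t}^*\mu_{s_i}',P_{s_i,t}^*\delta_{\zeta_0})\to0$. So
$\mu_t'=\mu_t$. Every periodic evolution system has this boundedness property.
Finally, if $\rho_0$ is $\varpi$-periodic, then $P_{s+\varpi,t+\varpi}=P_{s,t}$, and
so $\mu_{t+\varpi}=\mu_t$.
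\end{proof}

\begin{rem}
The proof uses compactness and gives no explicit value of $\rho^*$. Condition
$(A_1)$ enters only in Lemma \ref{Lcoup}. We do not know whether it can be removed.
\end{rem}

\section{Limits of evolution systems of measures}

We regard $\pi$ as a measure on $H_\rho$ carried by the constant segments.

\begin{thm}\label{Tlim}
Under the assumptions of Theorem \ref{Tmain}, for all $\rho\le\rho^*$ and all
$\rho_0$,
\[
\sup_{t\in\R}d_\alpha^*(\mu_t,\pi)\le C\rho^{\alpha/2}.
\]
\end{thm}

\begin{proof}
For any $\psi$ and any constant initial segment $x$,
\[
|\psi(u_T,r(T))-\psi(X(T),r(T))|\le
\|\psi\|_*\big(U(u_T)+U(X(T))\big)\|u_T-X(T)\|^\alpha .
\]
By Lemma \ref{Lbasic}, the mean of the right side is at most
$C\|\psi\|_*\rho^{\alpha/2}(1+|x|)^{p/2+\alpha}$. This is $\pi$-integrable, since
$\alpha\le p/2$. As $\pi$ is invariant for \eqref{eq0}, we get
\[
|\pi(P_{s,s+T}\psi)-\pi(\psi)|\le C\rho^{\alpha/2}\|\psi\|_* .
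\]
Let $\varphi$ be a test function for $d_\alpha^*$, and put
$\psi_i=P_{t-iT,t}\varphi$. Then $\pi(\psi_i)\to\mu_t(\varphi)$ by Theorem
\ref{Tmain}(ii). By Lemma \ref{Lgap},
\[
|\mu_t(\varphi)-\pi(\varphi)|\le\sum_{i\ge0}|\pi(\psi_{i+1})-\pi(\psi_i)|
\le C\rho^{\alpha/2}\sum_{i\ge0}e^{-\lambda iT}.\qedhere
\]
\end{proof}

\begin{thm}\label{Tconv}
Suppose $(A_0)$ and $(A_1)$ hold, and let $0<p\le1$. The following are equivalent.

(i) Equation \eqref{eq0} satisfies $(A_2)$ with exponent $p$, and $(W)$.

(ii) The bounds \eqref{mom} and \eqref{contr} hold, with common constants, for all
sufficiently small delays.

(iii) They hold, with common constants, along one sequence of delays with
$\rho\to0$.
\end{thm}

\begin{proof}
Theorem \ref{Tmain} shows that (i) implies (ii), which implies (iii). Assume (iii).
Take constant initial segments, and test functions that depend only on
$(\xi(0),j)$. By Lemma \ref{Lbasic} we may let $\rho\to0$ at each fixed time. This
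gives $(A_2)$, and $(W)$ with $\beta=\alpha$.
\end{proof}

\section{Application}

Consider a plant with a feedback $\kappa$ in the drift,
\begin{equation}\label{ctrl}
du(t)=\big[h(r(t),u(t))+\kappa(r(t),u(\hat t\,))\big]\,dt+\sigma(r(t),u(t))\,dW(t).
\end{equation}
Here $\hat t$ is the nonrandom time of the last observation of the state that has
reached the controller. This covers irregular sampling and transmission lags.
Continuous observation means $\hat t=t$. The problem treated in \cite{LLLM,LLP} has
$\kappa(j,y)=A(j)y$ and $\hat t=[t/\rho]\rho$. Since $(A_1)$ holds for
\eqref{ctrl}, Theorems \ref{Tmain} and \ref{Tlim} give the following result.

\begin{thm}\label{Tctrl}
Let $h,\kappa,\sigma$ be smooth with bounded derivatives of each positive order.
Suppose that under continuous observation \eqref{ctrl} satisfies $(A_2)$, and
$(TV)$ or $(W)$. Then there are $\rho^*,\alpha,\lambda,C>0$ with the following
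property. For every observation scheme with $0\le t-\hat t\le\rho\le\rho^*$, there
is an evolution system of measures with
\[
d_L^*(P_{s,t}^*\delta_\zeta,\mu_t)\le Ce^{-\lambda(t-s)}(1+\|\xi\|)^{p/2},\qquad
d_L^*(\mu_t,\pi)\le C\rho^{\alpha/2}.
\]
For $\hat t=[t/\rho]\rho$ it is the unique $\rho$-periodic evolution system.
\end{thm}

\begin{rem}
The matrix condition of \cite[Section 4]{LLP} gives mean square contraction of
solutions with the same noise. It implies our $(A_2)$ and, after coupling the
chains, $(W)$ with $\beta=1$. So for coefficients as above, Theorem \ref{Tctrl}
contains the stability and convergence results of that section, where the
coefficients need only be Lipschitz. Given $(A_2)$, it also applies to closed loops
whose ergodicity comes from a minorisation, as in \cite{BLMZ,Ch}, or from a
reflection coupling, as in \cite{Eb}. The case $\sigma=0$ is included.
\end{rem}

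The next theorem shows that the factor $\|z-z'\|^\beta$ cannot be dropped from
$(W)$. It uses a contrast between rational and Diophantine parameters, similar to
the one known for affine random walks on tori \cite{HLL}.

\begin{thm}\label{Tex}
There are $n,m$, smooth $h,\sigma$ with bounded derivatives of each positive order,
and a matrix $A$, such that \eqref{ctrl} with $S=\{1,2\}$ and $\kappa(j,y)=Ay$ has
the following properties.

(i) Under continuous observation, $(A_2)$ holds and
$d_L^*(Q_t^*\delta_z,\pi)\le C(1+|x|)e^{-\lambda t}$ for all $z$ and $t\ge0$.

(ii) For every sufficiently small $\rho>0$, the system with $\hat t=[t/\rho]\rho$
has infinitely many $\rho$-periodic evolution systems of measures. No evolution
system attracts the laws of all its solutions.
\end{thm}

\begin{proof}
\emph{Step 1: construction.} The matrix
$L=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ has the eigenvector
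$\mathbf e=(\frac{1+\sqrt5}2,1)$ with eigenvalue $\Lambda=\frac{3+\sqrt5}2$. Let
$L$ act on each factor of $\T^6=(\T^2)^3$, and put
\[
\M=(\T^6\times\R)\big/\big((x,\vartheta+1)\sim(Lx,\vartheta)\big).
\]
This compact manifold is parallelised by $\partial_\vartheta$ and by the
eigenvectors of $L$ multiplied by $\Lambda^{\mp\vartheta}$. Embed it in $\R^d$,
with $d$ large, so that the first two coordinates form the complex number
$e^{2\pi i\vartheta}$. The normal bundle is stably trivial and of rank greater than
$7$, hence trivial. So a bounded neighbourhood of $\M$ has coordinates
$(x,\vartheta,y)\in\M\times\R^{d-7}$, with $\M=\{y=0\}$.

For $\nu\ge0$ let
$D_\nu=\{\varepsilon\in\mathbb C:10^{-3\nu-4}\le|\varepsilon|\le10^{-3\nu}\}$. Choose
smooth real functions $a_1,a_2$ on $\mathbb C$, bounded with all derivatives, such
that $a_1(0)=\sqrt2$ and $a_2(0)=\sqrt3$. We require $a_1$ to be a rational
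constant on each $D_\nu$ with $\nu$ odd, and $a_2$ on each $D_\nu$ with $\nu$ even.
Annuli of equal parity are disjoint. So it suffices to add to $\sqrt2$ and $\sqrt3$
disjointly supported bump functions, with suitable heights that decrease fast
enough.

The state is $(w,\varepsilon)\in\R^d\times\mathbb C$. In the neighbourhood of $\M$
consider
\begin{equation}\label{ex}
d\vartheta=r(t)\,dt,\qquad dy=-y\,dt,\qquad
dx=\Lambda^{-\vartheta}v(\varepsilon)\circ dW_1,\qquad
v(\varepsilon)=(\mathbf e,\,a_1(\varepsilon)\mathbf e,\,a_2(\varepsilon)\mathbf e).
\end{equation}
Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ exactly on $\{|y|\le2\}$, and zero
outside $\{|y|<3\}$. The equation for $w$ is obtained by multiplying the vector
fields of \eqref{ex} by $\chi$ and adding $-(1-\chi)w\,dt+(1-\chi)\circ dB$. Here
$B$ is an independent Wiener process in $\R^d$. Finally, with $Z=w_1+iw_2$, let
\[
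d\varepsilon=\big(-100\,\varepsilon+Z(t)-Z(\hat t\,)\big)\,dt .
\]
The term $-Z(\hat t\,)$ is the linear feedback. In It\^o form the coefficients have
bounded derivatives.

\emph{Step 2: proof of (i).} Now $\varepsilon(t)=e^{-100t}\varepsilon(0)$. It\^o's
formula for $|w|^2+|\varepsilon|^2$ gives $(A_2)$, with $p=1$. The open set
$O=\{|y|<1,|\varepsilon|<1\}$ is absorbing. Where $\chi<1$, the variable $w$ can be
steered freely, and hence arbitrarily close to $\{|y|\le2\}$. From there the zero
control leads into $O$. By the support theorem, the probability of being in $O$ at
time $t$ is positive for large $t$. It is nondecreasing in $t$ and lower
semicontinuous in the initial point. So on each compact set it is bounded below at
a common time $t_0$.

Put $\Psi=(1+\delta|(w,\varepsilon)|)1_{O^c}$. For a large compact set, a large
$t_0$ and a small $\delta>0$, this lower bound and $(A_2)$ give
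$Q_{t_0}\Psi\le c\Psi$ with $c<1$. The probability of being outside $O$ at time $t$
is therefore at most $C(1+|(w,\varepsilon)|)e^{-\lambda t}$. It remains to prove
exponential convergence uniformly over initial points in $O$.

In $O$, both $y$ and $\varepsilon$ decay exponentially. The process
$(\vartheta\bmod1,r)$ satisfies Doeblin's condition, because its two speeds differ.
So it converges exponentially fast in total variation. Condition on $r$, take
$\vartheta(0)\in[0,1)$, and put $N=[\vartheta(t)]$. In the fundamental domain
$\T^6\times[0,1)$, the torus coordinate at time $t$ is
\[
L^Nx(0)+\int_0^t\Lambda^{N-\vartheta(s)}v(\varepsilon(s))\,dW_1(s).
\]
The Fourier coefficient of its law at $\mathbf k\in\mathbb Z^6\setminus\{0\}$ has
modulus
\begin{equation}\label{four}
\exp\Big(-2\pi^2\int_0^t\Lambda^{2(N-\vartheta(s))}
\big(\mathbf k\cdot v(\varepsilon(s))\big)^2ds\Big).
\end{equation}
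The number $\mathbf k\cdot v(0)$ is a nonzero algebraic integer of the field
$\mathbb Q(\sqrt2,\sqrt3,\sqrt5)$, which has degree $8$. Its conjugates are
$O(|\mathbf k|)$, so $|\mathbf k\cdot v(0)|\ge c|\mathbf k|^{-7}$. For
$s\in[t/2,t/2+1]$ we have $N-\vartheta(s)\ge t/2-2$ and
$|v(\varepsilon(s))-v(0)|\le Ce^{-50t}$. Thus for large $t$ and
$|\mathbf k|\le\Lambda^{t/28}$, the expression \eqref{four} is at most
$\exp(-c\Lambda^{t/2})$. Now approximate Lipschitz functions by their Fej\'er
means. The conditional law of the torus coordinate is then within $Ce^{-\lambda t}$
of Haar measure in $d_L^*$, uniformly in $r$. This proves (i).

\emph{Step 3: proof of (ii).} Let $\hat t=[t/\rho]\rho$, and start at time $0$ with
$y=0$. Then $y$ stays zero and $Z=e^{2\pi i\vartheta}$. Extend $\vartheta$ to
negative times with speed $1$, and put $\omega(t)=Z(t)-Z(\hat t\,)$. Choose
$\varepsilon(0)$ so that
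\[
\varepsilon(t)=\int_0^\infty e^{-100s}\omega(t-s)\,ds,\qquad t\ge0 .
\]
Since $|\omega|\le4\pi\rho$, we have $|\varepsilon(t)|\le\rho/7$. Moreover
$\omega(t)=2\pi iZ(t)(\vartheta(t)-\vartheta(\hat t\,))+O(\rho^2)$, where
$\rho_0(t)\le\vartheta(t)-\vartheta(\hat t\,)\le2\rho$. Also
$\operatorname{Re}(Z(t-s)/Z(t))\ge1-4\pi s$. Hence
\[
\operatorname{Re}\frac{\varepsilon(t)}{2\pi iZ(t)}\ge
\int_0^\infty e^{-100s}\big(\rho_0(t-s)-8\pi\rho s\big)\,ds-C\rho^2
\ge\Big(\frac1{200}-\frac{8\pi}{10^4}\Big)\rho-C\rho^2 .
\]
For small $\rho$ it follows that $\rho/70\le|\varepsilon(t)|\le\rho/7$ for all
$t\ge0$.

This annulus lies in a single $D_\nu$. Suppose that $\nu$ is odd, so that
$a_1(\varepsilon(t))=n_1/n_2$ for all $t\ge0$, with integers $n_1$ and $n_2\ne0$.
The even case is the same, with $a_2$ and the third factor of $\T^6$. The
homomorphism $\Pi(x)=n_1x_1-n_2x_2$ maps $\T^6$ onto $\T^2$, commutes with $L$, and
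annihilates the direction $v(\varepsilon(t))$. For a periodic orbit $\mathcal O$ of
$L$ in $\T^2$, the set $\M_{\mathcal O}=\{\Pi(x)\in\mathcal O\}$ is a nonempty
compact subset of $\M$. A solution as above that starts in $\M_{\mathcal O}$ never
leaves it.

The state and the mode at the sampling times form a homogeneous Feller chain. The
Krylov--Bogolyubov method gives it an invariant measure under which
$w\in\M_{\mathcal O}$. The corresponding two-sided solution yields a
$\rho$-periodic evolution system of measures. There are infinitely many periodic
orbits, and the sets $\M_{\mathcal O}$ are pairwise disjoint. Solutions in two of
these sets stay a fixed distance apart, so no evolution system attracts both.
\end{proof}

\begin{rem}
In Theorem \ref{Tctrl} the controller knows the current mode, and this matters. On
$\mathbb C$, with $S=\{1,2\}$ and a planar Wiener process $B$, consider
\[
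du=\big(c(|u|)+i\,r(\hat t\,)\big)u\,dt+s_1(|u|)u\,dW_1+s_0(|u|)\,dB .
\]
Take $c,s_0,s_1$ real, smooth, and constant near $0$ and near $\infty$. Let $c>0$
on $[0,1]$ and $c(\infty)=-1$. Let $s_1=0$ on $[0,1]$ and $s_1>0$ elsewhere. Let
$s_0(0)>0$ and $s_0=0$ on $[\frac12,\infty)$. The solution enters $\{|u|>1\}$ and
stays there. In that region $|u|$ is a positive recurrent scalar diffusion
independent of $r$, and $\arg u$ moves with speed $r(\hat t\,)$. So for $\hat t=t$
both $(A_2)$ and $(TV)$ hold. For $\hat t=[t/\rho]\rho$ with
$\rho\in2\pi\mathbb Q$ and $|u(0)|>1$, the angle at the sampling times stays in a
coset of a finite subgroup of the circle. Stability in distribution therefore fails
for arbitrarily small $\rho$ when the mode is sampled.
\end{rem}

\end{document}
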